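# Tight Bounds for Greedy Rule Extraction from Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The volume-maximizing algorithm of Fung, Sandilya and Rao turns a linear classifier on $n$ bounded features into non-overlapping rules. It inscribes the largest box in the class region and recurses on $n$ leftover regions. We determine how far its convergence guarantee can be improved when coverage is measured by volume. If larger rules are extracted first, $t$ rules leave an uncovered fraction of at most $n^{2+o(1)}t^{-1/(n-1)}$. In a bound valid for all classifiers and all $t$, neither exponent can be improved.

The algorithm itself is far from optimal. To cover half of the class $x_1+\dots+x_n<n/2$ in the unit cube it needs at least $n^{n-o(n)}$ rules, however the regions are visited, although $n^{n/2+o(n)}$ rules suffice. Over all linear classifiers, its worst-case ratio to the smallest rule set covering half of the class is $n^{(1+o(1))n}$. The cause is the fixed order in which features are split. Splitting the longest side first lowers this ratio to $2^{\Theta(n)}$, and no feature order achieves $2^{o(n)}$.

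**Categories and Subject Descriptors:** I.5.m [Pattern Recognition]: Miscellaneous

**General Terms:** Algorithms, Theory

**Keywords:** Rule extraction, linear classifiers, greedy algorithms, lower bounds.

## 1. INTRODUCTION

A linear classifier can be explained by a list of axis-parallel boxes, or rules, that lie inside one of its classes. Fung, Sandilya and Rao [4] gave a recursive algorithm, ExtractRules, that produces such a list without overlaps. For its volume-maximizing variant, run stage by stage, they bound the fraction of the class left uncovered after $t$ rules by
$$(1-n!/n^n)^{\log_n t-1}.$$
This is a power of $1/t$ with an exponentially small exponent. Their bound on the distance of uncovered points from the hyperplane yields a better exponent, about $1/(n\ln n)$. They give no lower bound and no comparison with the best rule set.

Related work concerns other questions. Jaszkiewicz [5] uses the same $n$-way split to compute hypervolumes and studies its running time. Blanc, Lange and Tan [1] and Soltani Moakhar et al. [7] compare top-down decision tree heuristics with optimal trees. Tan, Agarwal and Yu [8] prove lower bounds for trees fitted to additive functions, and our Lemma 2(b) is a standard covering argument in that spirit. We borrow from the study of $k$-d trees both the idea of cutting the longest side [2] and that of counting the cells that meet a small cube [2, 6]. We know of no earlier lower bound specific to ExtractRules.

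We prove lower bounds for the volume-maximizing variant, together with upper bounds that match them. The table gives the worst-case ratio between the number of its rules needed to cover half of the class volume and the size of the smallest rule set that does so, overlaps allowed.

| Order in which features are split | Worst-case ratio |
|---|---|
| Index order, as in [4] | $n^{(1+o(1))n}$ |
| Longest side first | $2^{\Theta(n)}$ |
| Any order | between $2^{\Omega(n)}$ and $(Cn\ln n)^n$ |

The upper bounds assume that larger rules are extracted first. The lower bounds hold for every traversal and every pruning of the recursion.

Section 2 discusses what the results mean for users of the algorithm, and Section 3 describes its recursion tree. Section 4 contains the main lower bounds. Section 5 proves the matching convergence bounds. Section 6 analyzes the modified order, and Section 7 lists open questions.

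A word on notation. Boxes are axis-parallel and half-open, and $y_+=\max(y,0)$. The letter $C$ denotes an absolute constant that may change between occurrences. The symbols $o(\cdot)$ and "large $n$" refer to $n\to\infty$ with all other named constants fixed.

## 2. PRACTICAL RELEVANCE

The rules in [4] are meant to be read by physicians, so their number matters. Each rule is the largest available in its region, and the order of the features appears to be mere bookkeeping. We show that it is not. In index order the algorithm shaves thin slices off the same features again and again, and in our examples a typical point ends in a rule that is a sliver in almost every coordinate. The remedy costs one sort per rule.

Our separations are asymptotic in $n$. They make no prediction for the five or six features used in the experiments of [4], and we do not treat the point-coverage variant.

## 3. HYPERPLANE CLASSIFIERS AND THEIR RULE TREES

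Consider a linear classifier on a bounded box whose interior meets the hyperplane. Discard features of weight zero and assume that $n\ge2$ remain. After reflecting, translating and scaling each axis by the absolute value of its weight, the domain and the class are
$$D=\prod_j[0,a_j),\qquad I=\{x\in D: s(x)>0\},\qquad s(x)=\gamma-\sum_jx_j,$$
with $0<\gamma<\sum_j a_j$. We call $s(x)$ the *slack* and put $V=\operatorname{vol}(I)$.

A box $B=\prod_j[l_j,l_j+c_j)$ has *depth* $d=s(l)$ and *excess* $\sigma=\sum_jc_j-d$. When both are positive, its *level* $\tau$ is the unique solution of
$$\sum_j\min(c_j,\tau)=d. \tag{1}$$
The largest box inside $B\cap I$ is $\prod_j[l_j,l_j+\min(c_j,\tau))$. This is the solution of problem (8) in [4]. The recursion of [4] can now be written as follows, starting from the cell $D$.

**Algorithm 3.1.** Given a cell:

1. Compute its level $\tau$.
2. *Test* the features with $c_j>\tau$ one after another. A test on $j$ cuts the current box at $l_j+\tau$. The lower part *passes* and goes on to the next test. The upper part *fails* and becomes a new cell, whose $j$-th side is $g=c_j-\tau$.
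3. Output the box that passes all tests as the rule of the cell. It has the depth and level of the cell.
4. Process the new cells recursively.

A *feature order* specifies the sequence of tests, separately for each cell. Equation (18) of [4] uses *index order*, $j=1,\dots,n$. Every actual run outputs a subset of the rules in the resulting infinite tree.

We use two facts throughout.

**(F1)** A pass preserves the depth and lowers the excess by $g$. A failure preserves the excess and lowers the depth by $\tau\ge d/n$, leaving it positive. At every test, $\sigma=\sum_j(c_j-\tau)_+$.

**(F2)** Suppose a failure changes the level from $\tau$ to $\tau'$. Then $\tau'<\tau$. If $K\ge1$ sides of the new cell are at least $\tau$, then
$$\tau-\tau'\le\min(g,\tau)/K .$$

Fact (F1) is immediate from (1). For (F2), the new sides $c'_j$ satisfy $\sum_j\min(c'_j,\tau)=d-\tau+\min(g,\tau)$ and $\sum_j\min(c'_j,\tau')=d-\tau$. Subtract the two equations.

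Each $x\in I$ follows a *path* of cells, all of depth at least $s(x)$. By (F1) the path ends in a rule. The feature on which $x$ fails in a cell is the *pivot* of that step.

Rule volumes decrease down the tree, so a priority queue outputs the rules from largest to smallest. We define:

- $r(t)$, the fraction of $I$ not covered by the $t$ largest rules of the tree;
- $N(\varepsilon)$, the least $t$ with $r(t)\le\varepsilon$;
- $\mathrm{OPT}(\varepsilon)$, the least number of boxes inside $I$, overlapping or not, that cover volume $(1-\varepsilon)V$.

## 4. LOWER BOUNDS FOR THE ORIGINAL ALGORITHM

This section uses index order. Once a feature has been trimmed to the current level, it is tested again each time the level has fallen by a relative amount of order $1/n$. A point that fails such a test lands in a sliver. We show that most points do so in most coordinates.

**Lemma 1.** For all $\rho\in(0,1/6)$ and $\zeta\in(0,1)$ there is $\xi\in(0,1)$ such that the following holds for large $n$. Let $B$ be a cell with at least $(1-\rho)n$ sides in $[\zeta H,H]$. Let $X\in B$ have independent coordinates, each with a density that varies by a factor of at most 3 over its side. Then, outside an event of probability at most $e^{-\xi n}$, the condition $0<s(X)\le\xi nH$ implies that the path of $X$ from $B$ contains a cell with at least $(1-6\rho)n$ sides in
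$$[\,\xi H/n,\ H/(\xi n)\,].$$

**Proof.** Scale so that $H=1$. Put
$$\eta=\frac{\rho\zeta}{16},\qquad \theta=\frac{\rho\zeta\eta}{24},\qquad\kappa=\frac{\rho\theta}{12},\qquad A=\frac{e^{1/(\kappa\theta)}}{\kappa}.$$
We take $\xi<\min(\kappa\theta/2,\ 1/A,\ \rho\theta^2/6)$, and small enough to absorb four exceptional events, each of probability $e^{-\Omega(n)}$.

Divide the features whose sides lie in $[\zeta,1]$ into three sets:

- $J_1$ contains $\lceil\rho n\rceil$ of them with the longest sides. Let $b$ be the shortest of these sides.
- $J_2$ contains the $\lceil\rho n\rceil$ largest indices among the others.
- $J_3$ contains the rest, so $|J_3|\ge(1-3\rho)n-2$.

Let $y_j=X_j-l_j(B)$. For $j\in J_2$ we have $y_j\ge\zeta/2$ with probability at least $1/4$. For $j\in J_1$ we have $y_j<\theta/2$ with probability at least $\theta/6$. By Chernoff's bound we may therefore assume that
$$\sum_{j\in J_2}y_j\ge\eta n, \tag{2}$$
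and that $K\ge\kappa n$ features of $J_1$ have $y_j<\theta/2$. Call these features *anchors*. Assume also that $0<s(X)\le\xi n$.

*The path descends below level $\theta$.* An anchor never fails at a level of at least $\theta$, and its side is only ever shortened to the current level. If $X$ lay in a rule of level at least $\theta$, each anchor would contribute more than $\theta/2$ to the slack. This would give $s(X)>\kappa\theta n/2$, which is impossible.

Let $B_0$ be the first cell on the path from $B$ with level at most $b$. No feature of $J_2\cup J_3$ is tested before $B_0$. Denote the subsequent cells by $B_1,B_2,\dots$ and the level of $B_k$ by $\tau_k$. Step $k$ leads from $B_k$ to $B_{k+1}$. Let $T$ be the first index with $\tau_T<\theta$. The depth of $B_0$ is at most $n$ and each step before $T$ lowers it by at least $\theta$, so $T\le n/\theta$. By the anchors, (F2) applies to all these steps with our value of $K$.

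*Late failures produce slivers.* Call step $k<T$ *fresh* if its pivot is at least every pivot of steps $0,\dots,k-1$, and *late* otherwise. For $1\le k\le T$, let $m(k)$ be the last fresh step before $k$, and put $\Delta_k=\tau_{m(k)}-\tau_k$.

If step $k$ is fresh, (F2) gives $\Delta_{k+1}\le1/K$. If it is late, its pivot precedes the pivot of step $m(k)$. Index order then ensures that its side was at most $\tau_{m(k)}$ after that step. Hence $g\le\Delta_k$, and (F2) gives $\Delta_{k+1}\le(1+1/K)\Delta_k$. It follows that
$$\Delta_k\le K^{-1}(1+1/K)^T\le A/n\qquad(1\le k\le T). \tag{3}$$
In particular, the pivot of any late step has side at most $A/n$ in $B_T$.

*Most features fail late.* For $j\in J_3$, let $T_j$ be the first step $k\ge0$ in which none of the features $1,\dots,j$ fails. Let $\lambda_j$ be the lower end of feature $j$ in $B_{T_j}$. Before step $T_j$ no feature of $J_2$ has failed. The depth of a cell containing $X$ equals $s(X)+\sum_i(X_i-l_i)$, so (2) gives $\tau_{T_j}\ge\eta>\theta$. Thus $T_j<T$, and step $T_j$ is fresh with pivot greater than $j$.

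Suppose $j$ is not the pivot of a late step. Then its lower end remains $\lambda_j$. The last fresh step $m(T)$ has pivot greater than $j$, so by (3),
$$X_j-\lambda_j<\tau_{m(T)}\le\tau_T+A/n<2\theta .$$
Thus the event
$$E_j=\{T_j<\infty,\ \tau_{T_j}\ge\eta,\ X_j-\lambda_j<2\theta\}$$
occurs.

To bound the number of these events, drop the assumptions on $X$ and condition only on $B_0$. The coordinates remain independent, and those in $J_3$ keep their laws. The event $E_j$ depends only on $X_1,\dots,X_j$.

Fix $X_1,\dots,X_{j-1}$ and compare two values $z<z'$ of $X_j$. Their paths agree until step $T_j(z)$. There, either $z'$ also passes and has the same $\lambda_j$, or it fails and its $\lambda_j$ is larger by at least the current level. So the values of $\lambda_j$ relevant to $E_j$ are $\eta$-separated, and there are at most $2/\eta$ of them. The density of $X_j$ is at most $3/\zeta$. Therefore
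$$\Pr(E_j\mid B_0,X_1,\dots,X_{j-1})\le\frac2\eta\cdot2\theta\cdot\frac3\zeta=\frac\rho2 .$$
By Azuma's inequality, we may assume that at most $\rho n$ of the $E_j$ occur.

*Few slivers are too thin.* Again condition only on $B_0$, and reveal the path test by test. At most $n^2/\theta$ tests are made at levels of at least $\theta$. Such a test with $g<\xi/n$ fails with conditional probability at most $3\xi/(\theta n)$. The number of these failures is dominated by a binomial variable of mean at most $3\xi n/\theta^2\le\rho n/2$. So we may assume that there are at most $\rho n$. Every feature of $J_3$ that avoids them has side at least $\xi/n$ in $B_T$.

Hence at least $|J_3|-2\rho n\ge(1-6\rho)n$ sides of $B_T$ lie in $[\xi/n,A/n]$. ∎

The conclusion of the lemma has the same form as its hypothesis. One application separates the algorithm from the optimum. Two applications determine its worst-case rate.

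**Theorem 1.** Fix $\beta>0$. Let $D=[0,1)^n$ and use index order.

(a) If $n/2\le\gamma\le n/2+n/\ln n$, then any $n^{(1-\beta)n}$ rules of the tree cover only an $o(1)$ fraction of $I$. Yet for large $n$, half of $I$ can be covered by at most $\lceil6\sqrt n\,\rceil^n$ non-overlapping rules when $\gamma=n/2$, and by at most $\lceil2\ln n\rceil^n$ when $\gamma=n/2+n/\ln n$.

(b) If $\gamma=\frac{e-2}{e-1}\,n$, then for every large $n$ there is $t$ with
$$r(t)\ge n^{2-\beta}\,t^{-1/(n-1)}.$$

**Proof.** Take $\rho<\min(\beta/77,1/40)$, and let $\xi$ be given by Lemma 1 for $\rho$ and $\zeta=1/2$.

(a) Apply Lemma 1 with $B=D$, $H=1$ and $X$ uniform. We have $s(X)\le\xi n$ with probability $1-o(1)$. So, apart from volume $o(1)$, every point of $I$ lies in a rule of volume at most $(\xi n)^{-(1-6\rho)n}$. Any $n^{(1-\beta)n}$ such rules have total volume $o(1)$, while $V\ge1/2$.

For the upper bounds, divide $D$ into $q^n$ equal cubes and keep those inside $I$. They cover every point of slack greater than $n/q$. For $\gamma=n/2$ and $q=\lceil6\sqrt n\,\rceil$, the central limit theorem bounds the uncovered fraction by $2\Phi(\sqrt{12}/6)-1+o(1)<1/2$, where $\Phi$ is the normal distribution function. In the other case, $q=\lceil2\ln n\rceil$ leaves a fraction $o(1)$.

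(b) Give the coordinates of $X$ independent densities proportional to $e^{-x}$ on $[0,1)$. Their mean is $(e-2)/(e-1)$, so $s(X)$ has mean zero.

Apply Lemma 1 to $D$. Then condition on the first cell of the path that has at least $(1-6\rho)n$ sides in $[\xi/n,1/(\xi n)]$. The coordinates are still independent. Apply the lemma to that cell with parameters $6\rho$, $\zeta=\xi^2$ and $H=1/(\xi n)$, obtaining a constant $\xi'$. Put $\alpha=\xi'/\xi$. Outside an event of probability $e^{-\Omega(n)}$, a point with $0<s(X)\le\alpha$ lies in a rule of volume at most
$$(\xi\xi'n^2)^{-(1-36\rho)n}\le n^{-(2-74\rho)n}. \tag{4}$$

We transfer this to volume. For independent, identically distributed variables with a bounded density and finite variance, the densities of the standardized sums converge uniformly to the normal density [3, §XV.5]. Thus the density $f_n$ of $s(X)$ is $O(n^{-1/2})$, and $\sqrt n f_n$ tends to a positive constant uniformly on bounded sets. Lebesgue measure on $D$ has density proportional to $e^{-s}$ with respect to the law of $X$. Consequently
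$$\operatorname{vol}(E)/V=O(\sqrt n)\Pr(X\in E)\qquad\text{for }E\subseteq I,$$
and the points with $0<s\le\alpha$ form a fraction $1-e^{-\alpha}+o(1)$ of $I$.

So rules satisfying (4) make up a fraction at least $1-e^{-\alpha}-o(1)$ of $I$. Take $t=\lceil n^{(2-76\rho)n}\rceil$. Since $I\supseteq[0,1/3)^n$, any $t$ of these rules have total volume $o(V)$. Hence
$$r(t)\,t^{1/(n-1)}\ge(1-e^{-\alpha}-o(1))\,n^{2-76\rho}\ge n^{2-\beta}$$
for large $n$. ∎

## 5. CONVERGENCE PROPERTIES FOR EVERY FEATURE ORDER

We now show that Theorem 1 is tight. In this section the classifier and the feature order are arbitrary.

Fix $0<\delta<\gamma$ and put $h=\delta/n$. Divide side $j$ of $D$ into $\lceil a_j/h\rceil$ equal intervals. The resulting *grid boxes* have sides at most $h$ and a common volume
$$v\ge2^{-n}\prod_j\min(a_j,h).$$
Let $S=\{x\in\overline D:0\le s(x)\le2\delta\}$ and $M=\operatorname{vol}(S)/v$.

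Call a rule *deep* if its depth exceeds $\delta$. Deep rules cover all points of slack greater than $\delta$, and all tests leading to them have level greater than $h$. Each deep rule contains a point of slack exactly $\delta$, so it meets a grid box contained in $S$.

For a grid box $Q=\prod_jQ_j$, call a test on $j$ *critical* if its cut lies in the interior of $Q_j$.

**(F3)** On the path to a deep rule that meets $Q$, the outcome of each non-critical test is determined by $Q$. After a failed critical test on $j$, no test on $j$ is critical, because later cuts lie more than $h$ higher.

**Lemma 2.** (a) $M\le(6n+1)(5e\gamma/\delta)^{n-1}$.

(b) For $0<\varepsilon\le1/2$, one can choose $\delta$ so that the points of $I$ with slack at most $\delta$ have volume at most $\varepsilon V/2$, and $M\le C^n\,\mathrm{OPT}(\varepsilon)$.

**Proof.** (a) We count the grid boxes that meet $S$. Their lower corners have slack in $[0,3\delta]$. Some $a_i$ exceeds $\gamma/n>h$, so the spacing in direction $i$ is at least $h/2$. Given the other $n-1$ grid indices, there are therefore at most $6n+1$ choices for index $i$. The other indices are nonnegative integers whose sum is at most $m=\lfloor2\gamma/h\rfloor$. They can be chosen in at most $\binom{m+n-1}{n-1}\le(5e\gamma/\delta)^{n-1}$ ways.

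(b) The function $U(y)=\operatorname{vol}\{x\in D:s(x)>y\}$ is log-concave, by the Brunn–Minkowski inequality. Choose $\delta$ with $U(4\delta)=(1-\varepsilon)V$. Then
$$U(\delta)\ge(1-\varepsilon)^{1/4}V\ge(1-\varepsilon/2)V,\qquad U(8\delta)\le(1-\varepsilon)^2V.$$
The slab $S'=\{x\in I:s(x)\le8\delta\}$ thus has volume at least $3\varepsilon V/2$. An optimal rule set must cover at least a third of it.

A box inside $I$ with upper corner $u$ satisfies $s(x)\ge\sum_j(u_j-x_j)$. Its intersection with $S'$ therefore has volume at most
$$e^{8\delta/h}\prod_j\int_0^{a_j}e^{-y/h}\,dy\le(2e^8)^nv .$$
Since $\operatorname{vol}(S')\ge\operatorname{vol}(S)$, the claim follows. ∎

For a box that is being tested, let $\omega_j$ be the width in direction $j$ of the intersection of its closure with the hyperplane $s=0$. On that intersection, $x_j-l_j$ ranges from $(d-\sum_{i\ne j}c_i)_+$ to $\min(c_j,d)$. So
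$$\omega_j=\min\Big(c_j,\ d,\ \sigma,\ \sum_{i\ne j}c_i\Big). \tag{5}$$
This width never increases along a path.

**Lemma 3.** If feature $j$ is tested in a box with $\omega_j\le\omega$, then after $n$ further failures the depth is at most $n\omega$. Consequently, a path contains at most $3n^2$ tests on $j$ with $\omega/2<\omega_j\le\omega$.

**Proof.** Suppose the depth still exceeds $n\omega$. Then all levels so far exceed $\omega$. This excludes $d\le\omega$. It also excludes $c_j\le\omega$, since $j$ was tested.

If $\sum_{i\ne j}c_i\le\omega$, the first failure is on $j$, and by (1) it leaves depth at most $\omega$. If $\sigma\le\omega$, each failure leaves a side $g\le\omega$, which is not tested again. After $n$ failures all sides are then at most $\omega$, so the depth is at most $n\omega$. Every case of (5) gives a contradiction.

By (F1), another $\lceil n\ln2n\rceil$ failures bring the depth, and hence $\omega_j$, down to at most $\omega/2$. Feature $j$ is tested at most once per cell, and $n+\lceil n\ln 2n\rceil\le3n^2$. ∎

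**Lemma 4.** There are at most $e^6(8n\ln n)^nM$ deep rules.

**Proof.** View the algorithm as a binary tree of tests. Truncate each path at a rule, at a box of depth at most $\delta$, or just before the first test on a feature $j$ with $\omega_j\le L:=n^4h$, whichever comes first. Let $\mathcal F$ be the finite set of leaves.

For a box $B$, let $\widehat B$ be the closure of the union of the grid boxes that meet it. Put $\Psi(B)=\operatorname{vol}(\widehat B\cap S)$.

Suppose a test on $j$ splits $B$ into $B'$ and $B''$. Then $\widehat{B'}$ and $\widehat{B''}$ overlap within a layer of thickness at most $h$. The convex body $\widehat B\cap S$ has width at least $\omega_j$ in direction $j$. It contains the cones joining any section perpendicular to that direction to its highest and lowest points. So every such section has area at most $n\Psi(B)/\omega_j$, and
$$\Psi(B')+\Psi(B'')\le(1+nh/\omega_j)\,\Psi(B).$$
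By Lemma 3, along any truncated path the quantities $nh/\omega_j$ sum to at most
$$n\cdot3n^2\sum_{i\ge0}\frac{nh}{2^iL}=6 .$$
Induction on the tree gives $\sum_{B\in\mathcal F}\Psi(B)\le e^6\operatorname{vol}(S)$.

Now fix $B\in\mathcal F$. Each deep rule inside $B$ meets one of the at most $\Psi(B)/v$ grid boxes contained in $\widehat B\cap S$. Since $nL=n^4\delta$, Lemma 3 and (F1) show that the rule is reached from $B$ with at most $k=n+\lceil4n\ln n\rceil$ failures.

Fix the grid box $Q$ and number the failures below $B$ consecutively. For each feature, record the number of the failure at which it fails a critical test, or 0 if there is none. By (F3) this record determines the rule. There are at most $(k+1)^n\le(8n\ln n)^n$ records. Summing over $Q$ and $B$ proves the lemma. ∎

**Theorem 2.** For every linear classifier as in Section 3, every feature order, every $t\ge1$ and every $0<\varepsilon\le1/2$,
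$$r(t)\le Cn^2(\ln n)\,t^{-1/(n-1)},\qquad N(\varepsilon)\le(Cn\ln n)^n\,\mathrm{OPT}(\varepsilon).$$

**Proof.** The second bound follows from Lemmas 2(b) and 4.

For the first, let $\delta=\mu\gamma$ with $0<\mu<1$. Lemmas 2(a) and 4 give at most $(Cn\ln n/\mu)^{n-1}$ deep rules. They cover the scaled copy $(1-\mu)I$, whose volume is at least $(1-n\mu)V$. Take $\mu=Cn(\ln n)\,t^{-1/(n-1)}$. If this is at least 1, the bound is trivial. ∎

The exponent $1/(n-1)$ is the best possible for any rule set. Indeed, for a fixed classifier and $\varepsilon\to0$, the choice in Lemma 2(b) has $\delta=\Theta(\varepsilon)$ and $M=\Theta(\delta^{1-n})$. Hence $\mathrm{OPT}(\varepsilon)=\Omega(\varepsilon^{1-n})$.

For index order, Theorems 1 and 2 together give
$$\sup_{\text{classifiers},\,t}\ r(t)\,t^{1/(n-1)}=n^{2+o(1)},\qquad \sup_{\text{classifiers}}\ \frac{N(1/2)}{\mathrm{OPT}(1/2)}=n^{(1+o(1))n}.$$

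## 6. SPLITTING THE LONGEST SIDE FIRST

In each cell, now test the features in decreasing order of $c_j$. In the normalization of [4], this means sorting by decreasing transformed weight $\tilde w_j$ before applying its equation (18). The optimization problem solved for each rule is unchanged.

Keep the notation of Section 5. For a rule $R$ with sides $c_j(R)$, define its *thickness* by
$$\phi(R)=\prod_j\frac{\min(c_j(R),h)}{\min(a_j,h)} .$$

**Lemma 5.** With the longest side tested first, for every grid box $Q$ and every $0<p\le1$,
$$\sum_{R\text{ deep},\ R\cap Q\ne\emptyset}\phi(R)^p\le(30/p)^n .$$

**Proof.** Call a test *thin* if $g\le h$. Consider the path to a deep rule $R$ that meets $Q$. It has three properties.

First, a feature that fails a thin test is never tested again. So there are at most $n$ failed thin tests, and $\phi(R)$ is the product of $g/h$ over them.

Second, each feature has at most one critical test that is not thin. After a critical failure, (F3) applies. After a critical pass, the upper end of the feature lies in $Q_j$, so later critical tests on it are thin.

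Third, the tested side is always a longest one, so $g\ge\sigma/n$ by (F1). Thus $\sigma\le nh$ at the first thin test, and every pass multiplies $\sigma$ by at most $1-1/n$. Group the passed thin tests into consecutive blocks of $n$, numbered from 0. The values of $g$ in block $i$ sum to at most $e^{-i}nh$. By concavity,
$$\sum_{\text{passed thin tests}}(g/h)^p\le n\sum_{i\ge0}e^{-ip}\le 2n/p. \tag{6}$$

Now walk randomly down the tree as follows:

- At a thin test, fail with probability $y/(1+y)$, where $y=p(g/h)^p\le1$.
- At any other critical test, toss a fair coin.
- At the remaining tests, follow $Q$.

Use $y/(1+y)\ge y/2$ for failures and $1/(1+y)\ge e^{-y}$ for passes. By the three properties and (6), the walk ends at $R$ with probability at least
$$2^{-n}\,(p/2)^n\,\phi(R)^p\,e^{-2n}.$$
These probabilities sum to at most 1, and $4e^2<30$. ∎

**Theorem 3.** With the longest side tested first, for every linear classifier as in Section 3 and every $0<\varepsilon\le1/2$,
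$$N(\varepsilon)\le\Big[C\Big(1+\frac1n\ln\frac1\varepsilon\Big)\Big]^n\,\mathrm{OPT}(\varepsilon).$$
In particular, $N(\varepsilon)\le C^n\,\mathrm{OPT}(\varepsilon)$ for $2^{-n}\le\varepsilon\le1/2$.

**Proof.** Choose $\delta$ by Lemma 2(b). Put
$$\frac1p=2+\frac1n\ln\frac1\varepsilon,\qquad\phi_0=\Big(\frac\varepsilon2\Big)^2\Big(\frac p{120}\Big)^{2n}.$$
Keep the deep rules with $\phi(R)\ge\phi_0$.

Each kept rule meets one of the at most $M$ grid boxes inside $S$. By Lemma 5 there are at most $M(30/p)^n\phi_0^{-p}$ of them. We have $(1/\varepsilon)^{2p}\le e^{2n}$ and $(120/p)^{2p}\le240$, so $\phi_0^{-p}\le C^n$. This gives the stated count.

It remains to bound the uncovered volume. Rules that are not deep have total volume at most $\varepsilon V/2$. The grid boxes that meet $I$ lie in the scaled copy $2I$, so there are at most $2^nV/v$ of them. For each such box $Q$ we have $\operatorname{vol}(R\cap Q)\le2^nv\,\phi(R)$. Since $p\le1/2$, Lemma 5 bounds the volume of the discarded deep rules by
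$$4^nV\,\phi_0^{1-p}(30/p)^n\le V\phi_0^{1/2}(120/p)^n=\varepsilon V/2. \qquad ∎$$

No choice of order removes the remaining exponential factor.

**Theorem 4.** Let $D=[0,1)^n$ and $\gamma=n-k$, where $k$ is an integer with $k_0\le k\le n/9$ and $k_0$ is an absolute constant. For every feature order,
$$N(1/2)\ge\tfrac15\,(n/2k)^{k/2},\qquad\text{while}\qquad\mathrm{OPT}(1/2)\le2^{5k}.$$
For $k=\lfloor n/2^{13}\rfloor$ the ratio is $2^{\Omega(n)}$.

**Proof.** Halve the first $5k$ features, and keep the boxes that use at least $2k$ lower halves. They lie inside $I$ and cover at least half of $D$. This bounds $\mathrm{OPT}(1/2)$.

Put $\rho=k/n$, so that the initial level is $1-\rho$. By Chebyshev's inequality, apart from volume $O(1/k)$, a point $x\in I$ has at most $3k$ coordinates that are at least $1-2\rho$, and at least $k/2$ coordinates that are at least $1-\rho$.

While the level is at least $1-2\rho$, only the former coordinates can fail. Each fails at most once, with $g\le2\rho$. By (F2), these failures lower the level by at most $3k\cdot2\rho/(n-3k)\le\rho$ in total. By induction, the level never falls below $1-2\rho$ on the path of $x$.

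Every coordinate that is at least $1-\rho$ must fail before $x$ reaches a rule. That rule therefore has volume at most $(2\rho)^{k/2}$. Since $V/2\ge1/4$, for large $k_0$ such rules must cover volume at least $1/5$. ∎

## 7. CONCLUSION & FUTURE DIRECTIONS

With larger rules extracted first, the volume guarantee of [4] improves to $n^{2+o(1)}t^{-1/(n-1)}$, and for the original feature order it can go no further. That order can cost a factor $n^{(1+o(1))n}$ in the number of rules needed to cover half of a class. Testing the longest side first reduces the worst-case factor to $2^{\Theta(n)}$, which is the best any order achieves up to the constant in the exponent.

Several questions remain. Theorem 1(b) uses one value of $t$ for each $n$, and we do not know how the leading constant behaves when $t\to\infty$ first. We also do not know whether the factor $\ln n$ in Theorem 2 is necessary, or the best base of the exponential in Theorem 3. Finally, it would be useful to compare the point-coverage variant with the smallest rule set that covers a given training sample.
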